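\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}

\title{Factorization of the Twin Lattice of Gaussian Graphical Models for Paired Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the space of coloured Gaussian graphical models for paired data. Roverato and Nguyen proved that the twin order turns this space into a complete distributive lattice, with meet and join given by intersections and unions. We give a simpler proof of their theorem. A model is a free choice of one configuration on each orbit of the twin function, and no orbit has more than five configurations. The theorem thus reduces to the remark that a square with a new top element is a distributive lattice. The argument also identifies the twin lattice as an explicit direct product. The model inclusion lattice factorizes over the same orbits, and this yields the rules for computing neighbouring submodels. Finally, the number of models on $p$ variables is seen to be $2^{p}\,5^{p(p-2)/4}$.
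\end{abstract}

\section{Introduction}

In a Gaussian graphical model (GGM), the edges absent from an undirected graph mark the entries of the inverse covariance matrix that must vanish \citep{lauritzen}. The coloured GGMs of \citet{hojsgaard} also require the parameters of equally coloured vertices, or edges, to coincide. With paired data each variable has a twin, and the natural equalities are those between a parameter and its twin parameter. The resulting models were named RCON models for paired data (pdRCON) by \citet{rn22}.

A model search moves through this family along a partial order. Under model inclusion the family is a lattice, but in general not a distributive one. \citet{rn24} therefore introduced the \emph{twin order}. Their main theorem states that it gives a complete distributive lattice whose operations are intersections and unions of sets. Their proof characterizes the quadruplets of sets that represent a model, and then verifies the lattice properties for arbitrary quadruplets.

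Here we prove the theorem one orbit of the twin function at a time. No colour class meets two orbits, so the model space is a direct product, and its factors have either two or five elements whatever the number of variables. The whole proof consists of Table~\ref{tab} and two short paragraphs. It uses the definitions of \citet{rn24} and none of their results.

Section~\ref{sec:back} fixes the notation, and Section~\ref{sec:pd} recalls pdRCON models and the twin order. Earlier work, including the original proof, is discussed in Section~\ref{sec:rel}. Section~\ref{sec:main} states the factorization, the main theorem and some consequences for model search. The models are counted in Section~\ref{sec:dim}, and Section~\ref{sec:con} concludes. The proofs are collected in Appendix~\ref{app}.

\section{Background and Notation}\label{sec:back}

Only the first notions of lattice theory and of graph colouring are needed; fuller treatments are given by \citet{davey} and \citet{hojsgaard}.

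\subsection{Partial Orders and Lattices}\label{sec:lat}

A \emph{lattice} is a partially ordered set in which any two elements have an infimum $a\wedge b$, their \emph{meet}, and a supremum $a\vee b$, their \emph{join}. It is \emph{distributive} if each of these operations distributes over the other, and \emph{complete} if every subset has an infimum and a supremum, as is automatic in a finite nonempty lattice. The greatest and least elements are the \emph{unit} $\hat 1$ and the \emph{zero} $\hat 0$. An element \emph{covers} a smaller one if nothing lies strictly between them. Direct products are ordered coordinatewise.

We write the elements of $\{0,1\}^N$ as binary words and order them bitwise. Call a set of such words \emph{closed} if it contains $0\cdots0$, $1\cdots1$, and the bitwise minimum and maximum of any two of its members. These two operations give the infimum and supremum in the whole cube, and they distribute over each other in every bit. Hence a closed set is a complete distributive lattice with meet $\min$ and join $\max$. This is the familiar ring of sets of \citet{birkhoff}, written with indicators.

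\subsection{Coloured Graphical Models}

Let $V=\{1,\dots,p\}$, and let $F_V$ be the set of all unordered pairs of distinct vertices, listed as $(i,j)$ with $i<j$. A \emph{coloured graph} $\G=(\V,\E)$ consists of a partition $\V$ of $V$ and a partition $\E$ of an edge set $E\subseteq F_V$. The blocks are the \emph{colour classes}, and those of size one are \emph{atomic}. The RCON model of $\G$ contains the normal distributions whose inverse covariance matrix is zero on $F_V\setminus E$ and constant on each colour class, where a vertex stands for a diagonal entry. As usual, we identify a model with its graph.

We write $\Hs\preceq_s\G$ if each colour class of $\Hs$ is a union of colour classes of $\G$. By \citet[Proposition~3.3]{gehrmann}, this holds exactly when the model of $\Hs$ is contained in that of $\G$. This order plays no part in the proof of the main theorem.

\section{RCON Models for Paired Data}\label{sec:pd}

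Let $p=2q$, and let the \emph{twin function} $\tau$ be an involution of $V$ without fixed points. Choose any partition $(L,R)$ of $V$ with $\tau(L)=R$, and number the vertices so that $L=\{1,\dots,q\}$. The function $\tau$ acts on an edge through its endpoints. The \emph{orbit} of a vertex or edge $x$ is the set $\{x,\tau(x)\}$.

\begin{definition}[\citealp{rn22}]
A \emph{coloured graph for paired data} (pdCG) is a coloured graph whose non-atomic colour classes are all \emph{twin-pairing}, that is, of the form $\{x,\tau(x)\}$. Its RCON model is a \emph{pdRCON model}. The set of all pdCGs on $V$ is denoted by $\P$.
\end{definition}

There are $q$ orbits of vertices, and $q$ orbits made of a single edge $(i,\tau(i))$. The remaining edges form $m=q(q-1)=p(p-2)/4$ orbits of size two, namely
\[
\{(i,j),\ \tau(i,j)\}\quad\text{and}\quad\{(i,\tau(j)),\ (j,\tau(i))\},\qquad i,j\in L,\ i<j.
\]
The set $F_L=\{(i,j)\in F_V\mid i<\tau(j)\}$ consists of the first-listed edges of these $m$ orbits. To a pdCG with edge set $E$, \citet{rn24} attach the quadruplet $(V,E,\LL,\EE)$, where
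\begin{equation}\label{eq:quad}
\LL=\{i\in L\mid \{i\}\in\V\},\qquad
\EE=\{e\in F_L\mid e,\tau(e)\in E\text{ and }\{e\}\in\E\}.
\end{equation}
In their notation, the conditions $e\in F_L$ and $e,\tau(e)\in E$ read $e\in E_L\cap\tau(E_R)$.

\begin{definition}[\citealp{rn24}]
The \emph{twin order} on $\P$ is the relation
\[
\Hs\preceq_t\G\quad\Longleftrightarrow\quad
E_\Hs\subseteq E_\G,\quad \LL_\Hs\subseteq\LL_\G,\quad \EE_\Hs\subseteq\EE_\G .
\]
\end{definition}

\begin{example}[Frets' Heads]\label{ex}
We borrow the running example of \citet{rn24}, in which two head measurements are taken on each of two brothers. Here $L=\{1,2\}$, $\tau(1)=3$ and $\tau(2)=4$. Writing $ij$ for $(i,j)$, we have $F_L=\{12,14\}$, and the orbits are
\[
\{1,3\},\ \{2,4\};\qquad \{13\},\ \{24\};\qquad \{12,34\},\ \{14,23\}.
\]
\end{example}

\section{Related Works}\label{sec:rel}

\citet{gehrmann} studied the model inclusion lattices of RCON models and of four subfamilies. The paired data case was treated by \citet{rn22}; see also \citet{nguyen}. \citet{nr23} showed that the pdCGs with a common uncoloured structure form a distributive sublattice. In their work on the graphical lasso for these models, \citet[Section~2]{ranciati} noted that it suffices to record whether each parameter is constrained. Their fused penalty is a sum over pairs of twin parameters, so the idea of treating such pairs separately is already present on the estimation side.

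The closest work is \citet[Sections~5.1--5.2 and Appendix~E.1--E.3]{rn24}, which contains the only proof of the main theorem known to us. That proof is elementary and has three stages. The first reconstructs the colour classes from the quadruplet. The second introduces a compatibility condition on quadruplets and shows, by composing the two maps in both directions, that compatible quadruplets correspond bijectively to pdCGs. The third notes that intersections and unions preserve compatibility, and verifies in turn the meet, the join, the bounds and the distributive law.

We keep their encoding, which is part of the statement, and in both proofs distributivity comes in the end from that of sets. The simplification lies in factorizing before doing anything else. No reconstruction map or compatibility condition is then needed, and the only verification concerns five words of three bits. Their correspondence theorem is recovered as a by-product. To our knowledge, the factorizations below have not been stated before.

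\section{The Product Structure of $\P$}\label{sec:main}

We first describe a pdCG orbit by orbit, and then read both lattice structures from this description.

\subsection{A Characterization of Coloured Graphs for Paired Data by Orbits}

The \emph{code} $w(\G)$ of a pdCG is the binary word formed by the indicators of the three subsets $E\subseteq F_V$, $\LL\subseteq L$ and $\EE\subseteq F_L$. We group its bits by orbit, as in the second column of Table~\ref{tab}, where $[\,\cdot\,]$ is $1$ if the enclosed condition holds and $0$ otherwise. Put
\[
D=\{000,\ 100,\ 010,\ 110,\ 111\}.
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lllc}
\hline
Orbit & Bits & Colour classes in the orbit & Word\\
\hline
$\{i,\tau(i)\}$, $i\in L$ & $[i\in\LL]$ & $\{i,\tau(i)\}$ & $0$\\
 & & $\{i\},\ \{\tau(i)\}$ & $1$\\
\hline
$\{e\}$, $e=\tau(e)$ & $[e\in E]$ & none & $0$\\
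 & & $\{e\}$ & $1$\\
\hline
$\{e,\tau(e)\}$, $e\in F_L$ & $[e\in E]\,[\tau(e)\in E]\,[e\in\EE]$ & none & $000$\\
 & & $\{e\}$ & $100$\\
 & & $\{\tau(e)\}$ & $010$\\
 & & $\{e,\tau(e)\}$ & $110$\\
 & & $\{e\},\ \{\tau(e)\}$ & $111$\\
\hline
\end{tabular}
\caption{The configurations of a pdCG on one orbit, and their words.}\label{tab}
\end{table}

\begin{proposition}\label{prop:code}
The code $w$ is a bijection from $\P$ onto $\{0,1\}^p\times D^m$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

In particular a pdCG is determined by its quadruplet, and we may write $\G=(V,E,\LL,\EE)$. Moreover, $D$ consists of the words $abc$ with $c\le\min(a,b)$. So the only constraint among the three subsets is that $e\in\EE$ forces $e,\tau(e)\in E$. This is the correspondence theorem of \citet[Section~5.1]{rn24}.

\subsection{The Twin Lattice}

We can now state the main theorem. All of it is due to \citet[Section~5.2]{rn24}, except for the last sentence, which the new proof adds.

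\begin{theorem}\label{thm:main}
The relation $\preceq_t$ is a partial order, and $\langle\P,\preceq_t\rangle$ is a complete distributive lattice. For all $\G,\Hs\in\P$,
\begin{align*}
\G\wedge_t\Hs&=(V,\ E_\G\cap E_\Hs,\ \LL_\G\cap\LL_\Hs,\ \EE_\G\cap\EE_\Hs),\\
\G\vee_t\Hs&=(V,\ E_\G\cup E_\Hs,\ \LL_\G\cup\LL_\Hs,\ \EE_\G\cup\EE_\Hs).
\end{align*}
The unit $\hat1=(V,F_V,L,F_L)$ is the complete graph with atomic classes only. The zero $\hat0=(V,\emptyset,\emptyset,\emptyset)$ is the edgeless graph with twin-pairing classes only. The code $w$ is a lattice isomorphism onto $\{0,1\}^p\times D^m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{example}[Frets' Heads continued]
Let $\G$ have vertex classes $\{1,3\},\{2\},\{4\}$ and edge classes $\{13\},\{12,34\},\{14\},\{23\}$. Let $\Hs$ have vertex classes $\{1\},\{3\},\{2,4\}$ and edge classes $\{24\},\{12\},\{14,23\}$. With the orbits ordered as in Example~\ref{ex},
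\[
w(\G)=(0,1;\ 1,0;\ 110,111),\qquad w(\Hs)=(1,0;\ 0,1;\ 100,110).
\]
The meet has code $(0,0;\ 0,0;\ 100,110)$. Its vertex classes are therefore $\{1,3\},\{2,4\}$, and its edge classes are $\{12\},\{14,23\}$.
\end{example}

\subsection{Application to Model Search}

The same table explains how the twin order differs from model inclusion. Let $M_3$ denote the five words of $D$ ordered as a diamond. The two orders on these words are
\[
D:\quad 000<\{100,\,010\}<110<111,\qquad\quad
M_3:\quad 000<\{100,\,010,\,110\}<111,
\]
where words within braces are incomparable.

\begin{proposition}\label{prop:incl}
The code $w$ is an order isomorphism from $\langle\P,\preceq_s\rangle$ onto $\{0,1\}^p\times M_3^m$. In particular, $\Hs\preceq_s\G$ implies $\Hs\preceq_t\G$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:incl}.
\end{proof}

The diamond is not distributive, so neither is the model inclusion lattice when $p\ge4$. The twin order repairs this by lifting the word $110$ above $100$ and $010$ in each diamond.

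The \emph{neighbouring submodels} of $\G$ are the pdCGs that it covers under $\preceq_s$. Parts (i) and (ii) below recover their description in \citet[Section~5.3]{rn24}. Part (iii) extends the criterion given there for equality of the two meets, from neighbouring submodels to arbitrary pairs.

\begin{corollary}\label{cor}
Let $\G,\Hs\in\P$. Say that two pdCGs \emph{conflict} if, on some orbit, one has the word $110$ and the other has $100$ or $010$.
\begin{enumerate}
\item[(i)] The neighbouring submodels of $\G$ are obtained by changing the word of exactly one orbit, by a move $1\to0$, $111\to u$ or $u\to000$, where $u\in\{100,010,110\}$.
\item[(ii)] Two distinct neighbouring submodels of $\G$ are $\preceq_t$-comparable if and only if they conflict.
\item[(iii)] $\G\wedge_s\Hs=\G\wedge_t\Hs$ if and only if $\G$ and $\Hs$ do not conflict.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
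\end{proof}

\section{Dimension of the Search Space}\label{sec:dim}

Proposition~\ref{prop:code} gives at once
\[
|\P|=2^p\,5^{p(p-2)/4},
\]
so there are $400$ models for the Frets' Heads data. \citet[Section~6]{rn24} expressed this number as a sum. The two expressions agree because $\binom p2=q+2m$, whence
\[
2^{q}\sum_{i=0}^{m}\binom mi 2^{\binom p2-2i}=2^{p}\sum_{i=0}^{m}\binom mi 4^{m-i}=2^p\,5^m .
\]

\section{Conclusions}\label{sec:con}

The space of pdRCON models is a product over the orbits of the twin function, under both the twin order and model inclusion. The main theorem of \citet{rn24} follows from a look at one five-element factor, and the relations between the two lattices follow from comparing $D$ with $M_3$. The factorization concerns the search space alone. The likelihood does not in general split over orbits, so a search procedure is still needed to select a model.

\appendix

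\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:code}}\label{app:code}

A colour class is atomic or twin-pairing exactly when it lies within one orbit, and the orbits partition $V\cup F_V$. A pdCG is therefore a free choice of a partition of each vertex orbit and of a partition of a subset of each edge orbit. Table~\ref{tab} lists all these choices, with the bits that $E$ and \eqref{eq:quad} assign to them. Each word of $\{0,1\}$ occurs exactly once on each of the $p$ orbits of the first two kinds, and each word of $D$ occurs exactly once on each of the other $m$ orbits. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The set $D$ is closed, since it consists of the square of all words $ab0$ together with the word $111$, which lies above them all. Minima and maxima are taken bitwise, so the product $\{0,1\}^p\times D^m$ is closed too. It is thus a complete distributive lattice under $\min$ and $\max$ (Section~\ref{sec:lat}), and $w$ identifies $\P$ with it by Proposition~\ref{prop:code}. As the bits are the indicators of $E$, $\LL$ and $\EE$, the bitwise order is $\preceq_t$, while $\min$ and $\max$ are the stated intersections and unions. The words $1\cdots1$ and $0\cdots0$ give the stated unit and zero, whose colour classes are shown in Table~\ref{tab}. \qed

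\subsection{Proof of Proposition~\ref{prop:incl}}\label{app:incl}

A class of $\Hs$ can only be a union of classes of $\G$ from its own orbit, so $\preceq_s$ is decided orbit by orbit. On the first two kinds of orbit in Table~\ref{tab} it gives $0<1$. On the third kind, $000$ has no class and is least, while $111$ has both singletons and is greatest. The other three configurations have one class each. These classes are distinct, so the three are incomparable, and the order is that of $M_3$. Finally, every inequality of $M_3$ also holds in $D$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

(i) In a direct product, one element covers another exactly when they differ in a single coordinate and the covering holds there. The listed moves are the coverings in $\{0,1\}$ and $M_3$.

(ii) Suppose the two moves are made on different orbits. Then each submodel is strictly below the other on one orbit, so they are $\preceq_t$-incomparable. They do not conflict, because no move connects $110$ with $100$ or $010$. Suppose instead that the moves are made on the same orbit. Then they replace $111$ by two distinct words among $100,010,110$, and these are comparable in $D$ exactly when one of them is $110$.

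(iii) Both meets are computed orbit by orbit, and they agree on the factors $\{0,1\}$. Two words comparable in $M_3$ have the same meet in $D$ as in $M_3$, and $100$ and $010$ have meet $000$ in both. The remaining pairs consist of $110$ and some $u\in\{100,010\}$. Their meet is $u$ in $D$ and $000$ in $M_3$. \qed

\end{document}
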